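# The Tightest Bound Is the Easiest: Influence-Optimistic Values for Large Sub-Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Influence-optimistic upper bounds certify solutions of large factored Dec-POMDPs by solving sub-problems as multiagent MDPs (MMDPs), multiagent POMDPs (MPOMDPs) or Dec-POMDPs. The first option is regarded as the cheapest and the last as the most expensive. We ask how these costs grow with the size of the sub-problem when the agents form a line, local domains are bounded and the horizon is fixed. In this regime the ranking changes. The Dec-POMDP bound can be computed exactly with linearly many operations. The MMDP bound is NP-hard at horizon two. It can be approximated by influence-optimistic partitioning, and from horizon three that method is essentially optimal under the Exponential Time Hypothesis (ETH). The MPOMDP bound resists approximation altogether: distinguishing a value per agent near one from a value near zero is NP-hard at horizon three, and takes superpolynomial time at horizon two under ETH. For a line of identical agents at horizon two, the limiting MPOMDP value per agent cannot be approximated by any algorithm, while the other two limits are computable.

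## 1. Introduction

Upper bounds for decentralized planning usually come from relaxations. Letting the agents share observations turns a Dec-POMDP into an MPOMDP, and showing them the state turns it into an MMDP. For explicitly represented models, these steps lower the complexity from NEXP to PSPACE to P [4, 20].

Oliehoek, Spaan and Witwicki [19] extend such bounds to systems with hundreds of agents. They cut the system into sub-problems, assume that each receives the most favorable outside influence, and add up the local values. Their three variants are called IO-Q-MMDP, IO-Q-MPOMDP and IO-Q-Dec-POMDP. In their experiments on lines of agents with short horizons, larger sub-problems give better bounds, and they name the restriction to small sub-problems as a limitation.

This raises a question that the classical results do not answer: *which of the three bounds can be scaled to large sub-problems?* The setting looks favorable for all three. At a fixed horizon, physical effects travel a bounded distance, and the unrolled dynamics have bounded treewidth.

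We show that only the Dec-POMDP bound scales exactly. The table gives the results for a line of $n$ agents with bounded domains and fixed horizon $h$.

| Value | Exact computation | Additive error $\varepsilon n$ | Limit per agent, identical agents |
|---|---|---|---|
| Dec-POMDP | $O(n)$ operations | $O(n)$ operations | computable |
| MMDP | NP-hard for $h\ge2$ | $n\,2^{O(1/\varepsilon)}$, essentially optimal for $h\ge3$ (ETH) | computable |
| MPOMDP | NP-hard for $h\ge2$ | hard for every fixed $\varepsilon<1/2$: under ETH for $h=2$, NP-hard for $h\ge3$ | not approximable for $h\ge2$ |

At $h=1$ the three values coincide, so two is the smallest horizon at which they can separate. The algorithms adapt known locality arguments. Our main contribution is the lower bounds, which show that centralized information creates long-range interactions that the dynamics cannot create.

Section 2 gives the background. Section 3 treats the three local bounds, and Section 4 draws the consequences for global bounds. Section 5 discusses related work and Section 6 concludes.

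## 2. Background

### 2.1 Chains and Sub-Problems

**Definition 1.** A *chain* is a factored Dec-POMDP with sites $1,\dots,n$. Site $i$ has a state factor $x_i$ and an agent with action $a_i$ and observation $o_i$. Each takes at most $q\ge2$ values. The initial factors are independent. At stages $t=0,\dots,h-1$, independently over sites,

- $x_i^{t+1}$ is drawn given the factors and actions of sites $i-1,i,i+1$;
- $o_i^{t+1}$ is drawn given $a_i^t$ and $x_i^{t+1}$;
- the reward $R_i(x_i^t,a_i^t,x_i^{t+1})\in[-1,1]$ is received.

The input consists of the rational tables of all sites.

A *sub-problem* (SP) is an interval $c$ of sites. Its *influence source* $u$ consists of the factors and actions of the at most two sites adjacent to $c$.

### 2.2 The Three Local Values

We recall the bounds of [19]. IO-Q-MMDP sets $Q_c^h=0$ and

$$Q_c^t(x,a)=\max_u\sum_{x'}T_c(x'\mid x,a,u)\Big[R_c(x,a,x')+\max_{a'}Q_c^{t+1}(x',a')\Big].\tag{1}$$

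Its value is $\hat V_c^M=\max_a\mathbf E\,Q_c^0(x^0,a)$.

For IO-Q-Dec-POMDP, fix policies that map each agent's own observation history to an action. The optimistic back-projection is then the Bellman recursion of an MDP. Its state consists of the factors and observation histories in $c$, and its action is $u$. We call the controller of this MDP the *helper*. The bound $\hat V_c^D$ is the best expected total reward over the agents' policies and the helper.

IO-Q-MPOMDP applies optimistic back-projections to a team that shares its observations. We need it only for SPs without incoming influence.

For such SPs, the three bounds equal the ordinary Dec-POMDP, MPOMDP and MMDP values $V^D\le V^P\le V^M$. All our lower bounds hold already in this case.

### 2.3 Tools from Complexity Theory

ETH implies that 3SAT with $N$ clauses cannot be decided in time $2^{o(N)}$ [12]. We also use two polynomial-time reductions from such formulas.

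- **Gap-3SAT** [9]. There is a constant $\gamma>0$ and a reduction to 3CNF formulas with $m\le N\log^{O(1)}N$ clauses. It preserves satisfiability. If the input is unsatisfiable, every assignment falsifies at least $\gamma m$ output clauses.
- **Label Cover** [1, 21]. For every $\xi>0$ there is a finite alphabet $\Lambda$ and a reduction to bipartite graphs whose edges carry relations on $\Lambda\times\Lambda$. If the input is satisfiable, some assignment of letters to vertices satisfies all edges. Otherwise, every assignment satisfies at most a fraction $\xi$ of them.

## 3. Local Upper Bounds

### 3.1 The Dec-POMDP Bound

The helper sees the whole SP, so it might seem to couple distant policies. The next proof shows that it does not.

**Theorem 1.** *For an SP with $k$ sites, $\hat V_c^D$ can be computed exactly with $k\,q^{O(hq^h)}$ arithmetic operations.*

*Proof.* Each agent has at most $q^{q^h}$ deterministic policies. If $k\le2h$, enumerate the joint policies and solve the helper's MDP for each. Otherwise, number the sites $1,\dots,k$ and fix policies $\pi_1,\dots,\pi_k$.

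Let $h<i\le k-h$. At time $t$, consider the factors and histories within distance $h-t$ of $i$. They form a Markov process that does not involve $u$ and that determines all rewards of site $i$. The expected total reward of site $i$ is therefore a function $f_i(\pi_{i-h},\dots,\pi_{i+h})$.

Next, let $Y^t$ consist of the factors and histories of sites $1,\dots,2h-t$. Given the entire past and the helper's choice, the law of $Y^{t+1}$ depends only on $Y^t$ and the left component of $u$. This process determines the rewards of sites $1,\dots,h$. No helper earns more at these sites than the optimal value $f_{\rm left}(\pi_1,\dots,\pi_{2h})$ of this smaller MDP, and a rule using only $Y^t$ attains that value.

The right end is symmetric. The two rules set different components of $u$, so both optima can be attained together. Hence

$$\hat V_c^D=\max_\pi\Big[f_{\rm left}+\sum_{i=h+1}^{k-h}f_i+f_{\rm right}\Big].$$

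Each term involves at most $2h+1$ consecutive policies and can be evaluated with $q^{O(h^2)}$ operations. Dynamic programming along the line completes the proof. ∎

### 3.2 The Q-MMDP Bound

In all our constructions, a factor stores a stage counter and its site's past actions and random draws. It also stores a letter from a fixed alphabet describing the site's role, such as "first site of a block". Numerical data are kept in the site's tables. Adding idle stages extends each result to larger horizons.

A centralized team can be forced to respect any condition that a fixed deterministic finite automaton (DFA) can check by reading the factors and current actions from left to right. Each agent additionally names a DFA state. A site is fined if its named state is not the correct successor of the one named to its left, with the start state used at site 1. The last site is also fined if its state is not accepting. The team can avoid all fines exactly when the condition holds.

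A DFA passes only constantly many bits across a cut. The following *lottery* nevertheless compares arbitrarily many pairs of bits at arbitrary positions.

There are $J$ levels, with two tickets at each level and at most one ticket per site. Each ticket carries a bit and wins independently with probability $p=1/(4J)$. Put $\phi_j=(1-p)^{2(J-j)}$. A level-$j$ ticket with bit $\sigma$ costs a fee $\sigma\phi_jp/(2J)$. It is worth $(2j-1+\sigma)/(2J)$ if it wins, and zero otherwise.

After the draw, agent $i$ names a bit $b_i$, with $b_0=0$. Site $i$ cashes its ticket if $(b_{i-1},b_i)=(0,1)$ and pays 1 if $(b_{i-1},b_i)=(1,0)$.

**Lemma 1.** *Let $\sigma_j,\sigma_j'$ be the bits at level $j$. The optimal expected payoff, net of fees, is*

$$C-\sum_{j=1}^Jg_j\sigma_j\sigma_j',\qquad g_j\ge g:=\frac1{64J^3},$$

*where $C$ and the $g_j$ are computable in polynomial time and do not depend on the bits.*

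*Proof.* Cashing $m$ tickets costs at least $m-1$, and no ticket is worth more than 1. It is therefore optimal to cash only the best ticket. Its worth $W$ satisfies

$$\mathbf EW=\frac1{2J}\sum_{l=1}^{2J}\Pr(2JW\ge l).$$

The terms with odd $l$ do not depend on the bits. The term with $l=2j$ is

$$1-\phi_j(1-p\sigma_j)(1-p\sigma_j').$$

The fees cancel its linear part, leaving $g_j=\phi_jp^2/(2J)$. Finally, $\phi_j\ge1-2Jp=1/2$. ∎

**Theorem 2.** *There are constants $q$ and $b$ for which the following hold.*

*(a) At $h=2$, computing $V^M$ within additive error $n^{-4}$ is NP-hard.*

*(b) At $h=3$, under ETH, $V^M$ cannot be computed within additive error $\log^{-4}n$ in time $2^{n/\log^bn}$ times a polynomial in the input size.*

*Proof.* We enforce the conditions below with fines of 2. Apart from fines, no play earns more than $5/4$. It is always possible to respect the conditions, and doing so earns at least $-1/4$. Optimal play therefore respects them. Dividing all rewards by 4 puts them in $[-1,1]$ and changes the gaps only by that factor.

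(a) Let $G$ be a graph with $J$ edges and no isolated vertices. Give each vertex a block of sites, one for each incident edge. The two sites of edge $j$ hold the level-$j$ tickets, so $n=2J$.

At stage 0, the agents choose the ticket bits, which must be constant on each block. They pay the fees, and each block choosing 1 earns $g$. The tickets are then drawn, and they are cashed at stage 1.

If $U$ is the set of vertices choosing 1, Lemma 1 gives the value

$$C+g|U|-\sum_{\text{edges }j\text{ inside }U}g_j.$$

Removing an endpoint of an edge inside $U$ never lowers this value. The optimum is thus $C+g\alpha(G)$, where $\alpha(G)$ is the independence number. Since $g=1/(8n^3)$, the claim follows.

(b) Take a Gap-3SAT formula with $m$ clauses. Give its variables distinct binary names of a common length $O(\log m)$, and let $J$ be twice this length plus two. Create a block for each variable and for each of the $3m$ occurrences, placing the three occurrences of a clause together. Each block holds one inactive ticket of every level.

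*Stage 0.* Each block chooses a truth value for its variable. The values chosen by the three occurrences of a clause must satisfy that clause. Let $y$ be the variable's name followed by the chosen value, and let $\bar y$ be its complement. The ticket bits are $(y,\bar y)$ in a variable block and $(\bar y,y)$ in an occurrence block. The first site of each occurrence block is then flagged independently with probability $1/(6m)$.

*Stage 1.* If exactly one block is flagged, the team must activate exactly that block and one variable block. Otherwise it must activate nothing. The active tickets are paid for and drawn.

*Stage 2.* The tickets are cashed.

A fixed DFA can check each of these conditions. The two active blocks have a level where both bits equal 1 exactly when their strings $y$ differ. Each occurrence is the only flagged one with the same probability $s\ge1/(12m)$.

If the formula is satisfiable, the team can always match the strings, and the value is $3msC$. Otherwise, at least $\gamma m$ occurrences disagree with their variable's block. For these occurrences no variable block has the same string, so the value is at most $3msC-\gamma g/12$.

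The gap is $\Omega(\log^{-3}n)$, and $n=O(m\log m)\le N\log^{O(1)}N$. For sufficiently large $b$, the stated algorithm would decide 3SAT in time $2^{o(N)}$. ∎

If every agent observes its own factor, then $V^P=V^M$. Theorem 2 therefore also applies to $V^P$.

### 3.3 The Q-MPOMDP Bound

The gaps in Theorem 2 are small relative to $n$. With hidden state, we can make them almost as large as the entire range of the value.

**Theorem 3.** *For every $\eta\in(0,1/2)$ there is a $q$ for which the following holds, even for chains with $0\le V^P\le n$. Distinguishing*

$$V^P\ge(1-\eta)n\qquad\text{from}\qquad V^P\le\eta n$$

*is impossible in polynomial time at $h=2$ under ETH, and is NP-hard at $h=3$.*

The idea is to make every reward depend on one secret bit. The team learns that bit only if its earlier actions solve a hard problem.

**Definition 2.** A *test* is a reward-free chain with $\ell$ sites that runs for $h-1$ stages, together with a DFA. At the end, the factor of site $i$ records a hidden *noise bit* $\nu_i$ and a *column* $w_i$. The column consists of the site's role letter, actions and observations. The *bias* is

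$$\beta=\big|\mathbf E[(-1)^{\nu_1+\dots+\nu_\ell}\mid w_1,\dots,w_\ell]\big|$$

if the DFA accepts $w_1\cdots w_\ell$, and $\beta=0$ otherwise. The *strength* $I$ is the maximum of $\mathbf E\beta^2$ over policies that share observations.

**Lemma 2.** *From a test and an integer $r\ge1$ one can construct a chain with horizon $h$ and $n=r\ell$ sites such that*

$$1-e^{-rI/2}\le V^P/n\le\min\{1,\sqrt{rI}\}.$$

*Its domain sizes depend only on those of the test and on the DFA. For $r=1$, we have $V^P/n=\max\mathbf E\beta$.*

*Proof.* Place $r$ independent copies of the test in a row. Let the DFA have transition function $\delta$ and start state $\omega_0$. Add independent hidden uniform bits to each initial factor: a bit $s_i$, and a key $\kappa_i(\omega)$ for every DFA state $\omega$.

The last observation of each site $i>1$ includes $s_{i-1}\oplus s_i$. At the final stage, agent $i$ guesses $s_i$ and receives $+1$ if correct and $-1$ otherwise. Since all differences are known, every guess amounts to guessing $S=s_1$.

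For each copy, number its sites $1,\dots,\ell$ and let $s$ be the bit $s_i$ of its first site. Form a graph with vertices $(i,\omega)$, carrying the keys $\kappa_i(\omega)$, and a vertex $\bot$ with key 0. Its edges are:

- an entry edge from $\bot$ to $(1,\delta(\omega_0,w_1))$, with offset $s\oplus\nu_1$;
- for $i>1$ and every $\omega$, an edge from $(i-1,\omega)$ to $(i,\delta(\omega,w_i))$, with offset $\nu_i$;
- for every accepting $\omega$, an edge from $(\ell,\omega)$ to $\bot$, with offset 0.

For each edge, the last observations also include the XOR of its offset and its two endpoint keys. Site $i$ reports the edges entering layer $i$, and site $\ell$ also reports those entering $\bot$. This uses only the site's own data and its left neighbor's initial keys, as Definition 1 permits.

Without the entry edge, the graph is a forest, because every vertex has at most one outgoing edge and all edges lead forward. Adding the entry edge creates a cycle exactly when the DFA accepts. That cycle is unique and follows the run of the DFA.

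Since the keys are uniform, the reported vector is uniform on a coset of the graph's cut space. It therefore reveals exactly the sums of the offsets around cycles. A rejecting copy reveals nothing, and an accepting copy reveals exactly $s\oplus\nu_1\oplus\dots\oplus\nu_\ell$.

Now condition on all columns. Actions are functions of observations, so the posterior factorizes over the copies and $S$ remains uniform. The team in effect receives independent noisy versions of $S$ with known biases $\beta_1,\dots,\beta_r$. Its optimal reward per site is the total variation distance $\tau$ between their laws under $S=0$ and $S=1$. The standard Hellinger inequalities give

$$1-\prod_j\sqrt{1-\beta_j^2}\ \le\ \tau\ \le\ \Big(1-\prod_j(1-\beta_j^2)\Big)^{1/2}\le\Big(\sum_j\beta_j^2\Big)^{1/2}.$$

Every policy has $\mathbf E\beta_j^2\le I$, since a randomized policy for one copy can simulate the others. Jensen's inequality gives $\mathbf E\tau\le\sqrt{rI}$. Playing an optimal test policy independently in each copy gives $\mathbf E\tau\ge1-(1-I)^{r/2}\ge 1-e^{-rI/2}$. For $r=1$, we have $\tau=\beta_1$. ∎

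We next build a test that is informative mainly when two distant sites have equal labels. The DFA cannot read these labels. They enter only through the probabilities.

Fix $d\ge1$ and $\xi>0$. Choose an integer $\lambda\ge2$ with $(1+6/(\lambda-1))^d\le1+\xi$. Each site is a *left* or *right cell*, with a label $z\in\{1,\dots,J\}^d$. Given a further parameter $L$, define

$$Z(j)=1+\lambda^{-j}+\lambda^{-2j},\qquad\rho=\frac1{2L(3\lambda^J)^d},\qquad\theta=\frac{\rho^2}{3^d}.$$

The last transition of the test works as follows.

1. Each active cell *fires*, independently and observably, with odds $\rho\prod_k\lambda^{z_k}Z(z_k)$. Odds $f$ mean probability $f/(1+f)$.
2. A firing cell draws a hidden vector $y\in\{0,1,2\}^d$ with independent coordinates, where $\Pr(y_k=j)=\lambda^{-jz_k}/Z(z_k)$. Its noise bit is 0 if $y=(1,\dots,1)$ and uniform otherwise. All other cells have vector 0 and noise bit 0.
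3. Site $i$ observes its vector plus $\mu_i-\mu_{i-1}$, modulo 3. Here $\mu_0=\mu_\ell=0$, and the other masks are hidden uniform elements of $\mathbb Z_3^d$ in the initial factors. These observations reveal exactly the sum of the vectors.

The DFA accepts if exactly one left cell and one right cell fire, this pair is *compatible*, and the sum is $(2,\dots,2)$. Compatibility may be any finite-state condition on the firing pattern, roles, actions and earlier observations.

**Lemma 3.** *Condition on the history before the last transition. Suppose that $L$ cells are active on each side, with distinct labels within each side. If $A$ compatible pairs of active cells have equal labels, then*

$$\theta A/3\le\mathbf E\beta^2\le\theta(A+\xi L).$$

*Proof.* See Appendix A. ∎

*Proof of Theorem 3.* Choose a positive rational $\xi$ with $36\xi(2\ln(1/\eta)+1)\le\eta^2$. We construct a test and a number $I_0\le1$ such that satisfiable formulas give $I\ge I_0$, while unsatisfiable formulas give $I\le36\xi I_0$. Lemma 2 with $r=\lceil2\ln(1/\eta)/I_0\rceil$ then gives the required gap.

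Start from a Label Cover instance with soundness $\xi$ and $m\le N^a$ edges, where $a$ is a constant integer.

*Horizon 2.* Set $L=m$, $J=\lceil\sqrt N\rceil$ and $d=2a$. Each edge receives a left cell and a right cell with the same label, and different edges receive different labels. Group the left cells by their left vertex and the right cells by their right vertex. All cells are active.

At stage 0, each agent writes a letter of $\Lambda$. A pair is compatible if the letters are constant within every group and the pair's letters satisfy the relation of the left cell's edge. There are only finitely many relations on $\Lambda$, so the relation can be part of the role letter.

If the letters are constant on groups, $A$ is the number of satisfied edges. Otherwise $A=0$. By Lemma 3, satisfiable formulas give $I\ge I_0:=\theta m/3$. Unsatisfiable formulas give $I\le2\xi\theta m=6\xi I_0$.

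The resulting chain has size $2^{O(\sqrt N)}$ and can be built in that time. A polynomial-time algorithm for the gap problem would therefore contradict ETH.

*Horizon 3.* Choose a prime $p=O(\log m)$ with $\xi p\ge\lceil\log_2m\rceil$. Number the edges from 0. Let $f_e$ be the polynomial over $\mathbb F_p$ whose coefficients are the binary digits of $e$. Two such polynomials agree at no more than $\xi p$ points.

Replace each cell of edge $e$ by a block of $p$ cells with labels $(j,f_e(j))$, $j\in\mathbb F_p$. Represent residues by $1,\dots,p$, and set $d=2$ and $J=L=p$.

At stage 0, the agents write letters as before. The first site of each left block is then flagged, independently and observably, with probability $1/(2m)$. At stage 1, each agent decides whether its cell is active. Compatibility additionally requires that exactly one block is flagged, and that the active cells are exactly those of that block and of one right block. If this fails, $\beta=0$.

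Exactly one block is flagged with probability at least $1/4$. For a satisfiable formula, the team writes a satisfying assignment and activates both blocks of the flagged edge. Then $A=p$, so $I\ge I_0:=\theta p/12$.

For an unsatisfiable formula, we may assume that the letters are constant on groups. Given that exactly one block is flagged, its edge is uniform, and is therefore satisfied with probability at most $\xi$. In that case $A\le p$. If the edge is violated, activating its own right block gives $A=0$, and activating another gives $A\le\xi p$. Lemma 3 yields $I\le3\xi\theta p=36\xi I_0$.

Finally, $1/\theta=\lambda^{O(p)}$ is polynomial in $m$, so this reduction runs in polynomial time. ∎

## 4. Global Upper Bounds

### 4.1 The Cost of Partitioning

The global bound of [19] adds the local values over a partition. At a fixed horizon, two of the three variants lose only a constant per cut.

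**Theorem 4.** *For a partition of a chain into $m$ intervals and $X\in\{D,M\}$,*

$$0\le\sum_c\hat V_c^X-V^X\le2h(h+1)(m-1).$$

*Proof.* For $X=D$, the first inequality is Theorem 3 of [19]. For $X=M$, backward induction in (1) gives $Q^t(x,a)\le\sum_cQ_c^t(x_c,a_c)$, since the true source is one of the available choices of $u$.

For the second inequality, define the *depth* of a site as its distance to the nearest site of another interval. We couple the real process with the optimal optimistic process of each SP so that, at time $t$, they agree at all sites of depth greater than $t$. This is possible because a site of depth greater than $t+1$ has all its parents at depth greater than $t$ in the same interval.

For $X=D$, the agents simply run the optimal local policies. For $X=M$, the controller maintains a simulated optimistic state and plays the optimal actions for it. It copies the real transitions at sites of depth greater than $t+1$ and samples the other transitions itself. Its use of past states and randomization does not increase the MMDP optimum.

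At stage $t$, the rewards differ at no more than $2(t+1)$ sites per cut, and by at most 2 at each. Summing over $t$ proves the claim. ∎

**Corollary 1.** *For fixed $q$ and $h$, IO-Q-MMDP partitioning computes $V^M$ within $\varepsilon n$ using $n\,2^{O(1/\varepsilon)}$ operations. Under ETH there are constants $q$ and $b'$ such that, for $h\ge3$, no algorithm does so in time $2^{\varepsilon^{-1}/\log^{b'}(1/\varepsilon)}$ times a polynomial in the input size.*

*Proof.* For the algorithm, evaluate (1) on intervals of length $\lceil2h(h+1)/\varepsilon\rceil$. For the lower bound, apply Theorem 2(b) with $\varepsilon=1/(n\log^4n)$ and $b'=b+4$. ∎

Thus no other method, whether or not it decomposes the problem, can improve the worst-case exponent by more than a polylogarithmic factor.

### 4.2 Identical Agents

Benchmarks usually repeat one local model. A *homogeneous family* is given by the tables of a left end site, an interior site and a right end site. Write $V_n^X$ for the value of its chain of length $n$. The domain sizes are now part of the input.

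**Theorem 5.** *For $X\in\{D,M\}$, the limit of $V_n^X/n$ exists and can be computed to any given accuracy. For $X=P$ and $h=2$, it is undecidable whether the limit is above $0.99$ or at most $0.01$, even under the promise that it exists and one of these cases holds.*

*Proof.* Let $v_k$ be the optimistic value of $k$ interior sites, divided by $k$. By Theorem 4, all limit points of $V_n^X/n$ lie in $[v_k-2h(h+1)/k,\ v_k]$. Letting $k$ grow proves the first claim.

For the second, we use a theorem of Condon and Lipton [8], stated in [23, Theorem 7]. Given a probabilistic finite automaton, it is undecidable whether some word is accepted with probability above $0.99$ or every word is accepted with probability at most $0.01$.

Build a test in which each agent chooses a letter or skips. Its site then draws and observes a map from automaton states to automaton states. The image of each state is drawn from the corresponding row of the letter's transition matrix, and skipping gives the identity. The DFA applies these maps in order and uses the automaton's start and accepting states. All noise bits are zero.

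Lemma 2 with $r=1$ gives a homogeneous family. Its value $V_n^P/n$ is the largest acceptance probability of a word of length at most $n$. This increases to the supremum over all words. ∎

In particular, no algorithm produces upper bounds that converge to the limiting MPOMDP value for all these families. Running it alongside a search for a word accepted with probability above $1/2$ would decide the promise problem.

## 5. Related Work

**Locality in decentralized planning.** Variable elimination over policies, and the growth of scopes with the horizon, are developed in [17, 18, 24]. Theorem 1 follows these ideas and adds the treatment of the helper. Theorem 4 is a cutting argument in the style of Baker [2]. Congeduti, Mey and Oliehoek [7] bound the loss caused by approximate influences, whereas we study the cost of computing the local values.

**Complexity of structured models.** Classical hardness results for compactly represented planning problems allow growing horizons or unrestricted dependencies [16]. The closest positive result is due to Mauá, de Campos and Zaffalon [15]. They give a fully polynomial approximation scheme for influence diagrams with bounded domains and bounded treewidth, where the width includes the information arcs. Theorems 2 and 3 show that those arcs cannot be left out of the width, even with only two stages.

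Krause and Guestrin [14] optimize observation plans efficiently in chain graphical models and prove hardness on polytrees. Their algorithms use observations that separate the chain, while ours join distant sites. Quantified constraint satisfaction is tractable when domains, treewidth and alternation are bounded [6]. Theorem 2 shows that the analogue for maximization and expectation fails on a path.

**Origins of the gadgets.** The keys in Lemma 2 adapt the Benaloh–Rudich secret-sharing scheme for graph connectivity, described in [3]. The masked sum is a standard private simultaneous-message protocol [10]. Comparing integers through exponentially small probabilities, as in Lemma 3, goes back to Freivalds [11]. Polynomial fingerprints and clause–variable consistency checks are standard in probabilistic proof systems. The long-range dependence created by noiseless observations is well known in filtering [5, 13, 22]. Theorem 5 moves the Condon–Lipton theorem from the time axis to the spatial axis.

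## 6. Conclusions

On a line of agents with a fixed horizon, centralizing information makes planning harder. The decentralized influence-optimistic bound scales linearly. The fully observable bound is NP-hard, and from horizon three partitioning is essentially the best way to approximate it under ETH. The bound based on shared observations admits no efficient nontrivial approximation under standard assumptions, and its limit for identical agents is uncomputable.

These are asymptotic worst-case results. The constant in Theorem 1 is doubly exponential in the horizon, so there is no conflict with the running times reported for small SPs in [19]. We do not settle whether Corollary 1 or the NP-hardness in Theorem 3 extends to horizon two. The MPOMDP constructions also use noiseless observations, and it remains open whether a fixed amount of sensor noise restores approximability.

## Appendix A. Proof of Lemma 3

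Each of the $2L$ active cells has odds at most $1/(2L)$. The probability $P_0$ that none fires therefore satisfies $1/3<e^{-1}\le P_0\le1$.

Fix a compatible pair with labels $z,z'$. Exactly this pair fires with probability

$$P_0\rho^2\prod_k\lambda^{z_k+z_k'}Z(z_k)Z(z_k').\tag{2}$$

Let $y,y'$ be its hidden vectors, and put $H(j)=\lambda^{-j}+1+\lambda^j$. The condition $y_k+y_k'\equiv2\pmod3$ allows only the pairs $(2,0)$, $(1,1)$ and $(0,2)$. Given the firing pair, the DFA thus accepts with probability

$$\prod_k\frac{\lambda^{-z_k-z_k'}H(z_k-z_k')}{Z(z_k)Z(z_k')}.\tag{3}$$

Given the columns of such an accepting run, both vectors equal $(1,\dots,1)$ with probability $\prod_k1/H(z_k-z_k')$. On this event, the XOR of the noise bits is zero. On its complement, the XOR is uniform. Hence

$$\beta=\prod_k\frac1{H(z_k-z_k')}.\tag{4}$$

Multiplying (2), (3) and the square of (4), and summing over compatible pairs, gives

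$$\mathbf E\beta^2=P_0\,\theta\sum_{\text{compatible }(z,z')}\ \prod_k\frac3{H(z_k-z_k')}.$$

Each pair with equal labels contributes 1 to the sum, which proves the lower bound. The right labels are distinct, so for a fixed left cell, the pairs with unequal labels contribute at most

$$\Big(1+6\sum_{j\ge1}\lambda^{-j}\Big)^d-1\le\xi.$$

Summing over the $L$ left cells proves the upper bound. ∎
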